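# Optimal Sample Complexity of Fair Active Ranking from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adaptive pairwise comparisons are needed for probably approximately correct and fair (PACF) ranking of $n$ items in the Plackett-Luce model. The objective, due to Gorantla and Ahmadian (2024), aggregates the errors of the items by an $\ell_p$ norm inside each group and a weighted $\ell_q$ norm across groups. Their main open question was to match the upper and lower bounds, both for group-blind and for group-aware algorithms.

For group-blind algorithms, we show that the worst-case sample complexity is $\Theta(n^{1+2/\rho}\epsilon^{-2}\ln(n/\delta))$, where $\rho=\min\{p,q\}$. For fixed $\delta$ and $n\to\infty$, the leading constant is exactly $4(1-\delta)$. For group-aware algorithms, we give a closed formula in the group sizes and weights that is tight up to absolute constants whenever $\epsilon$ is below an explicit threshold. It can be polynomially smaller than the previous upper bound. The formula follows from a characterization that covers every monotone norm of the errors. Our lower bounds need neither symmetry nor any restriction on which pairs are compared.

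## 1 Introduction

A ranking learned from noisy comparisons places some items below items that are worse. When the items are people, it matters which groups bear these errors. Gorantla and Ahmadian (2024) proposed measuring them by a cascaded norm. They asked how many comparisons are needed to make this norm smaller than $\epsilon$ with probability $1-\delta$.

For *group-blind* algorithms, which do not see the group labels, they proved the upper bound $O(n^{1+2/\rho}\epsilon^{-2}\ln(n/\delta))$. Their lower bound, $\Omega(n^{1+2/\rho}\epsilon^{-2})$, is for symmetric algorithms. For *group-aware* algorithms, they ranked each group separately and merged the results. The accompanying lower bound covers only symmetric algorithms that never compare items from different groups.

In this paper, we close both gaps. Our contributions are the following.

1. We prove that the factor $\ln(n/\delta)$ is necessary for group-blind algorithms, and we find the exact leading constant. We also determine the group-blind complexity for each individual choice of group sizes and weights (Theorem 2).
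2. We characterize the group-aware complexity for every monotone norm (Theorem 4). The algorithm ranks by lower confidence bounds and needs no merging. The lower bound fits the hard instance to the algorithm by a fixed-point argument.
3. For cascaded norms, we evaluate this characterization in closed form, and we obtain the leading constant when there is a fixed number of large groups (Theorem 5). It follows that knowing the labels can save a polynomial factor.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 states the results and sketches the proofs. Complete proofs are in Appendix A.

## 2 Related Works

**Cascaded norms for fairness.** Chlamtáč et al. (2022) used cascaded norms as fair clustering objectives. Gorantla and Ahmadian (2024) brought them to active ranking, and their bounds are the best we know of for this problem. The cost of group-blindness has also been studied in classification (Hou and Zhang, 2024).

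**Active ranking from pairwise comparisons.** If only the largest item error counts, the sample complexity is $\Theta(n\epsilon^{-2}\ln(n/\delta))$ (Ren et al., 2018; Saha and Gopalan, 2019). Alovisetti et al. (2026) study a similar criterion in log-concave random utility models. We take from Saha and Gopalan (2019) the idea of measuring all scores against one pivot, and we select the pivot by the tournament of Falahatgar et al. (2017). For the leading constant we count wins against random opponents, as in Heckel et al. (2019). Unequal division of the failure probability is familiar from best-arm identification (Chen and Li, 2016) and has been used in ranking by Basu Roy Chowdhury et al. (2026).

**Lower bounds for adaptive sampling.** We use the change-of-measure arguments of Lai and Robbins (1985) and Kaufmann et al. (2016). Gaining a factor $\ln n$ from disjoint failure events follows Kalyanakrishnan et al. (2012). Instances with high, middle and low items appear in Saha and Gopalan (2019) and Gorantla and Ahmadian (2024). We add two ingredients: the choice of item-specific gaps as a fixed point, and the reading of an arbitrary ranking as a family of lower confidence bounds.

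## 3 Preliminaries

**Notation.** The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. They are partitioned into groups $G_1,\dots,G_\gamma$ of sizes $n_1,\dots,n_\gamma$. We write $\mathbf 1_S$ for the indicator vector of $S$, with $\mathbf 1=\mathbf 1_{[n]}$ and $e_i=\mathbf 1_{\{i\}}$. Inequalities between vectors are coordinatewise.

**Plackett-Luce (PL) feedback oracle.** The items have unknown scores $\theta\in(0,1]^n$. A query $\{i,j\}$ returns $i$ with probability $\theta_i/(\theta_i+\theta_j)$ and $j$ otherwise, independently of the past. The oracle sees only ratios, so the scores need a normalization. Bounding them by $1$ is the convention of Saha and Gopalan (2019), on which the earlier PACF upper bounds also rest.

**Ranking performance.** The error of item $i$ in a ranking $\sigma$ is
$$d_i=\max\big(\{0\}\cup\{\theta_i-\theta_j: j\text{ is ahead of } i \text{ in }\sigma\}\big).$$
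Note that $d_i<1$. The error of $\sigma$ is $\|d\|$ for a given norm that is *monotone*, meaning that $0\le x\le y$ implies $\|x\|\le\|y\|$. The fair objective is the *cascaded norm*
$$\|x\|=\Big(\sum_{h=1}^{\gamma} w_h\,\|x_{G_h}\|_p^{\,q}\Big)^{1/q},\qquad p,q\in[1,\infty),\quad w_h>0. \tag{1}$$
Gorantla and Ahmadian (2024) consider weights $w_h\in[1/n_h,1]$, which we call *admissible*.

**Definition 1 (PACF-Ranker).** An adaptive, possibly randomized algorithm is an $(\epsilon,\delta)$-PACF-Ranker for a norm if, for every $\theta$, it stops almost surely and its output satisfies $\|d\|<\epsilon$ with probability at least $1-\delta$. Its sample complexity is $\sup_\theta\mathbf E_\theta[\tau]$, where $\tau$ is the number of queries.

**Group-aware and group-blind algorithms.** We study the infimum of the sample complexity over three classes.

- $T_{\rm aware}$: rankers for the given norm.
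- $T_{\rm blind}$: algorithms that are rankers for every norm obtained from the given one by permuting the items. They may know the group sizes and weights, but not the labels.
- $T_{p,q}$: algorithms that are rankers for (1) under every partition and all admissible weights. This worst case over groupings is the subject of the earlier group-blind theorem.

Let $\rho=\min\{p,q\}$. With admissible weights, (1) is at most $\|x\|_\rho$. Equality holds for a single group of weight $1$ if $p\le q$, and for $n$ singleton groups if $q\le p$. Therefore,
$$T_{p,q}\ \text{ equals }\ T_{\rm aware}\ \text{ for the }\ell_\rho\text{ norm}. \tag{2}$$

## 4 Theoretical Results

We begin with group-blind algorithms. In all theorems, the constants hidden by $\Theta(\cdot)$ are absolute. The numerical thresholds on $\epsilon$ and $\delta$ are not optimized.

**Theorem 2 (group-blind sample complexity).**

(a) If $\delta\le1/4$ and $\epsilon<n^{1/\rho}/320$, then
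$$T_{p,q}=\Theta\Big(\frac{n^{1+2/\rho}}{\epsilon^2}\ln\frac n\delta\Big).$$

(b) Fix $p$, $q$ and $\delta\in(0,1)$. If $n\to\infty$ and $\epsilon=o(n^{1/\rho})$, which includes every $\epsilon\in(0,1)$, then
$$T_{p,q}=\big(4(1-\delta)+o(1)\big)\frac{n^{1+2/\rho}\ln n}{\epsilon^2}.$$

(c) For every monotone norm, if $\delta\le1/16$ and $\epsilon\le\|\mathbf 1\|/192$, then
$$T_{\rm blind}=\Theta\Big(\frac{n\|\mathbf 1\|^2}{\epsilon^2}\ln\frac n\delta\Big).$$

*Proof Sketch.* For (c), half of the items are anchors of score $1/2$, and each other item is slightly higher or slightly lower. Most high items must precede all anchors, but a single low item in that position makes every anchor suffer. The events that a given item is the only such low item are disjoint, so a typical one has probability $O(\delta/n)$. See Appendix A.2. Parts (a) and (b) follow from (2) and the one-group case of Theorem 5. ∎

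Next we consider group-aware algorithms, which can give each item its own tolerance. Fix an item $r$ that maximizes $\|e_r\|$.

**Definition 3 (plan).** An $(\epsilon,\delta)$-plan consists of

- tolerances $a_r=0$ and $a_i\in(0,1]$ for $i\ne r$, with $\|a\|\le\epsilon$;
- risks $\delta_i>0$ for the items of $R=\{i\ne r:a_i<1\}$, with $\sum_{i\in R}\delta_i\le\delta$.

Its cost is $\sum_{i\in R}a_i^{-2}\ln(1/\delta_i)$. Let $\Psi(\epsilon,\delta)$ be the infimum of the cost over all $(\epsilon,\delta)$-plans.

**Theorem 4 (group-aware sample complexity).** There is an absolute constant $C$ such that, for every monotone norm, every $\epsilon>0$ and every $\delta\le1/4$,
$$\tfrac1{27}\,\Psi(80\epsilon,\delta)\ \le\ T_{\rm aware}\ \le\ C\,\Psi(\epsilon,\delta).$$

Algorithm 1 attains the upper bound. It uses two standard subroutines, specified in Appendix A.1. PIVOT finds an item $b$ of nearly maximal score, and EST estimates $\theta_i/\theta_b$.

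> **Algorithm 1: Rank by confidence bounds**
>
> **Input:** an $(\epsilon,\delta)$-plan.
>
> 1. If $R=\emptyset$, return any ranking with $r$ first.
> 2. Set $b\leftarrow\mathrm{PIVOT}(R\cup\{r\},1,\delta/2)$.
> 3. For $i\in R$, set $t_i\leftarrow\lceil648\,a_i^{-2}\ln(8/\delta_i)\rceil$ and $\kappa_i\leftarrow\mathrm{EST}(i,t_i,2)-a_i/4$.
> 4. Choose $i^*\in\arg\min_{i\in R}a_i$, and set $\kappa_r\leftarrow\mathrm{EST}(r,t_{i^*},2)+a_{i^*}/4$.
> 5. Return $R\cup\{r\}$ in non-increasing order of $\kappa$, followed by all other items.

*Proof Sketch.* When items are sorted by lower confidence bounds, a coarsely estimated item can harm only itself. One item can be given an upper confidence bound instead, and it then has no error.

For the lower bound, we perturb each non-anchor item by its own gap. By Brouwer's theorem, the gaps can be chosen simultaneously so that the algorithm separates each high item from the anchors with probability $1/2$, unless its gap is extreme. Succeeding half of the time costs samples, and failing half of the time costs error. The gaps therefore form a plan. See Appendix A.3. ∎

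*Remark.* The lower bound cannot hold with $\Psi(\epsilon,\delta)$ for all $\epsilon$. Take $n=2$, the $\ell_\infty$ norm and $\epsilon=1-\delta$. Placing the winner of one query first is then a ranker, whereas $\Psi(\epsilon,\delta)\ge\ln(1/\delta)$.

For the cascaded norm, define
$$m_h=w_h^{1/q}n_h^{1/p},\qquad c_h=n_hm_h^2,\qquad s=\frac q{q+2}.$$
If $\{r\}$ is a whole group, omit that group from the next theorem. Number the remaining groups so that $c_1\ge c_2\ge\cdots$.

**Theorem 5 (group-aware sample complexity for cascaded norms).**

(a) If $\delta\le1/4$ and $\epsilon<\min_hm_h/320$, then
$$T_{\rm aware}=\Theta\Big(\frac{H}{\epsilon^2}\Big),\qquad\text{where } H=\bigg(\sum_h\Big(c_h\ln\frac{h\,n_h}{\delta}\Big)^{s}\bigg)^{1/s}.$$

(b) Fix $p$, $q$, $\gamma$ and $\delta\in(0,1)$. If $\min_hn_h\to\infty$ and $\epsilon/\min_hm_h\to0$, where both minima are over all $\gamma$ groups, then
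$$T_{\rm aware}=\frac{4(1-\delta)+o(1)}{\epsilon^2}\Big(\sum_h(c_h\ln n_h)^s\Big)^{1/s}.$$

*Proof Sketch.* Part (a) evaluates $\Psi$ using Hölder's inequality and a rearrangement (Appendix A.4).

For (b), the smallest score ahead of an item is a lower bound on its own score, unless the item sets a new minimum. If a group has few distinct scores, few of its items do so. An item of $G_h$ with score near $1$ and error $d_i$ must therefore take part in about $8\ln n_h/d_i^2$ queries. Each query involves two items, which gives the constant $4$. To attain it, we compare items of similar score and use each answer for both (Appendix A.5). ∎

**Comparison with the earlier bounds.** In our notation, the group-aware upper bound of Gorantla and Ahmadian (2024) is
$$O\Big(\frac{\gamma^{2/q}}{\epsilon^2}\Big(\sum_hc_h+n\max_hm_h^2\,\ln\gamma\Big)\ln\frac n\delta\Big).$$
The power mean inequality gives $H\le2\gamma^{2/q}\ln(n/\delta)\sum_hc_h$. So the second term, which pays for merging, is never needed, and the first term can also be too large.

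For example, let $p=q=1$, $w_h=1/n_h$ and $\gamma=\lfloor n^{1/3}\rfloor$. Let all groups but one have two items, and let $\epsilon,\delta$ be small constants. Then $m_h=1$, $c_h=n_h$ and $\|\mathbf 1\|=\gamma$.

| | Earlier upper bound | Optimal complexity |
|---|---|---|
| group-blind, sizes and weights known | $O(n^3\ln n)$ | $\Theta(n^{5/3}\ln n)$ |
| group-aware | $O(n^{5/3}\ln^2n)$ | $\Theta(n\ln n)$ |

Here the labels save a factor of order $n^{2/3}$. The earlier lower bound for in-group algorithms is $\Omega(\gamma^{2/q}\epsilon^{-2}\sum_hc_h)$, which is $\Omega(n^{5/3})$ in this example. It therefore does not extend to unrestricted algorithms.

## 5 Conclusion

We have matched the upper and lower bounds for PACF ranking under PL feedback, with and without access to group labels. The optimal group-aware algorithm gives each item a tolerance and a risk, and sorts by confidence bounds. Our leading constants concern fixed $\delta$ and a fixed number of large groups. The constants for vanishing $\delta$, or for many small groups, remain open.

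## A Missing Proofs from Section 4

### A.1 Additional notation and tools

Let $N_j$ be the number of queries that involve item $j$, so that $\sum_jN_j=2\tau$. Let $kl(u,v)$ be the relative entropy between Bernoulli distributions with means $u$ and $v$.

**The pivot.** Falahatgar et al. (2017) prove the following for a class of models that includes PL. Given $k$ items and $\zeta,\beta\in(0,1/2]$, their Knockout algorithm makes $O(k\zeta^{-2}\ln(1/\beta))$ queries. With probability at least $1-\beta$, it returns an item whose probability of beating the best item is at least $1/2-\zeta$.

For $\eta\in(0,1]$, let $\mathrm{PIVOT}(Q,\eta,\beta)$ run Knockout on $Q$ with $\zeta=\eta/6$. Write $x_i=\theta_i/\theta_b$, where $b$ is the output. On success, $x_i\le\frac{3+\eta}{3-\eta}\le1+\eta$ for all $i\in Q$. Since $\theta_b\le1$, a positive difference $\theta_i-\theta_j$ is at most $x_i-x_j$.

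**The estimator.** $\mathrm{EST}(i,t,U)$ compares $i$ with $b$ exactly $t$ times, using fair coins if $i=b$. It clips the fraction won by $i$ to $[0,U/(1+U)]$ and applies the map $y\mapsto y/(1-y)$. This map is $(1+U)^2$-Lipschitz on that interval. If $x_i\le U$, Hoeffding's inequality gives
$$\Pr\big[|\mathrm{EST}(i,t,U)-x_i|\ge z\big]\le2\exp\big(-2tz^2/(1+U)^4\big). \tag{3}$$

**Lemma 6.** Let $\theta,\theta'$ differ only at item $j$, and let $\Delta=|\ln(\theta_j/\theta'_j)|$. For a query involving $j$, the log-likelihood ratio of the answer has absolute value at most $\Delta$, and the relative entropy is at most $\Delta^2/8$. For every event $\mathcal E$ determined by the run of a ranker,
$$kl\big(\Pr\nolimits_\theta[\mathcal E],\Pr\nolimits_{\theta'}[\mathcal E]\big)\le\mathbf E_\theta[N_j]\,\Delta^2/8.$$

*Proof.* An answer $y\in\{0,1\}$ has log-probability $yt-\psi(t)$, where $t$ is the log-odds and $\psi(t)=\ln(1+e^t)$. The log-odds $t,t'$ of the two instances differ by $\Delta$. The relative entropy is $\psi(t')-\psi(t)-\psi'(t)(t'-t)$. The first two claims now follow from $0\le\psi'\le1$ and $\psi''\le1/4$.

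Lemma 1 of Kaufmann et al. (2016), with pairs as arms, states that the left side of the display is at most the sum over pairs of the expected number of queries under $\theta$ times the relative entropy of one answer. Only pairs containing $j$ contribute. ∎

We will also use
$$kl(u,v)\ge\tfrac1{10}\ln(1/v)\qquad\text{for }u\ge\tfrac12,\ v\le\tfrac14. \tag{4}$$
Indeed, $kl(u,v)\ge kl(\frac12,v)=\frac12\ln\frac1{4v(1-v)}$. The difference between this and $\frac1{10}\ln\frac1v$ decreases on $(0,\frac14]$ and equals $\frac1{10}\ln\frac{256}{243}>0$ at $v=\frac14$.

**Class of instances.** Partition $[n]$ into a set $S$ and a nonempty set $B$ of *anchors*, and fix $a\in(0,1]^S$. Anchors have score $1/2$. Each $j\in S$ is independently *high*, with score $\frac12+\frac{a_j}4$, or *low*, with score $\frac12-\frac{a_j}4$, each with probability $1/2$.

**Describing the events.** Run a ranker of sample complexity $T$ on this random instance. Call $j\in S$ *promoted* if it is ranked ahead of all anchors. Two facts are immediate.

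- If a low item $j$ is promoted, every anchor has error at least $a_j/4$.
- If a high item $j$ is not promoted, then $d_j\ge a_j/4$.

Let $\mathcal F$ be the event that some low item is promoted. Let $\mathcal E_j$ be the event that $j$ is promoted and no low item other than $j$ is promoted. Define
$$u_j=\Pr[\mathcal E_j\mid j\text{ high}],\qquad v_j=\Pr[\mathcal E_j\mid j\text{ low}].$$

**Lemma 7.** We have $v_j\le\Pr[\mathcal F\mid j\text{ low}]$ and $\sum_{j\in S}v_j\le2\Pr[\mathcal F]$. Moreover,
$$\sum_{j\in S}a_j^{-2}\,kl(u_j,v_j)\le\tfrac23T.$$

*Proof.* The event $\mathcal E_j\cap\{j\text{ low}\}$ says that $j$ is the only promoted low item. These events are disjoint subsets of $\mathcal F$, which gives the first two claims.

Now fix all scores except $\theta_j$. Then $\mathcal E_j$ depends only on the output. By convexity, $\ln\frac{2+a_j}{2-a_j}\le a_j\ln3$, and $(\ln3)^2/8\le1/6$. Apply Lemma 6 and average over the other scores, using the joint convexity of $kl$. This gives
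$$kl(u_j,v_j)\le\frac{a_j^2}6\,\mathbf E[N_j\mid j\text{ high}]\le\frac{a_j^2}3\,\mathbf E[N_j].$$
Finally, $\sum_j\mathbf E[N_j]\le2T$. ∎

### A.2 Sample Complexity Bounds for group-blind Algorithms

Here we prove Theorem 2(c).

#### A.2.1 Upper bound

For $a\in(0,1)$, Beat-the-Pivot (Saha and Gopalan, 2019) makes $O(na^{-2}\ln(n/\delta))$ queries and achieves $\max_id_i<a$ with probability at least $1-\delta$. Take $a=\epsilon/\|\mathbf 1\|$. Then $\|d\|<\epsilon$ for every permutation of the norm.

#### A.2.2 Lower bound

Use the instances above with $|S|=\lfloor n/2\rfloor\ge n/3$ and all gaps equal to $a=192\epsilon/\|\mathbf 1\|\le1$. Let $X=\{i:d_i\ge a/4\}$, and let $\pi$ be an independent uniform permutation of $[n]$. The algorithm is correct for every permuted norm, and $d\ge\frac a4\mathbf 1_X$. Therefore,
$$\Pr\big[\|\mathbf 1_{\pi(X)}\|\ge\|\mathbf 1\|/48\big]\le\delta. \tag{5}$$
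Let $\bar u$ and $\bar v$ be the averages of $u_j$ and $v_j$ over $S$.

**Bounding $\bar v$.** Choose $B'$ with $|B'|=|B|$ and $B\cup B'=[n]$. The norms of $\mathbf 1_{\pi(B)}$ and $\mathbf 1_{\pi(B')}$ are identically distributed, and their sum is at least $\|\mathbf 1\|$. So $\|\mathbf 1_{\pi(B)}\|\ge\|\mathbf 1\|/2$ with probability at least $1/2$. On $\mathcal F$ we have $X\supseteq B$, and hence (5) implies $\Pr[\mathcal F]\le2\delta$. By Lemma 7, $\bar v\le4\delta/|S|\le1/4$.

**Bounding $\bar u$.** For fixed $X$, Jensen's inequality gives $\mathbf E_\pi\|\mathbf 1_{\pi(X)}\|\ge\frac{|X|}n\|\mathbf 1\|$. Together with (5), this yields $\mathbf E|X|/n\le\delta+\frac1{48}\le\frac1{12}$.

The number of high items $j$ for which $\mathcal E_j$ fails is at most $|X|$. On $\mathcal F$, this holds because $|X|\ge|B|\ge|S|$. Outside $\mathcal F$, every such item is not promoted and so lies in $X$. Taking expectations gives $|S|(1-\bar u)/2\le n/12$, so $\bar u\ge1/2$.

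Lemma 7, the convexity of $kl$ and (4) now give
$$T\ge\frac{3|S|}{2a^2}\,kl(\bar u,\bar v)\ge\frac n{20a^2}\ln\frac{|S|}{4\delta}\ge\frac n{60a^2}\ln\frac n\delta.$$
The last step uses $\frac{|S|}{4\delta}\ge\max\{4,\frac n{12\delta}\}\ge(n/\delta)^{1/3}$. This proves Theorem 2(c). ∎

### A.3 Sample Complexity Bounds for group-aware Algorithms

Here we prove Theorem 4.

#### A.3.1 Upper bound

**Correctness.** It suffices to show that, with probability at least $1-\delta$, we have $d_r=0$ and $d_i<a_i$ for all $i\ne r$. Then $d\le\lambda a$ for some $\lambda<1$, and so $\|d\|<\epsilon$. Items with $a_i=1$ always satisfy $d_i<a_i$. This settles the case $R=\emptyset$.

Suppose $R\ne\emptyset$. The pivot fails with probability at most $\delta/2$. If it succeeds, (3) shows that the estimate for $i\in R$ errs by at least $a_i/4$ with probability at most $\delta_i/4$. Likewise, the estimate for $r$ errs by at least $a_{i^*}/4$ with probability at most $\delta_{i^*}/4$. So with probability at least $1-\delta$,
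$$x_i-\frac{a_i}2<\kappa_i<x_i\quad(i\in R),\qquad x_r<\kappa_r<x_r+\frac{a_{i^*}}2.$$
If $j$ is ahead of $r$, then $x_j>\kappa_j\ge\kappa_r>x_r$. Hence $d_r=0$. If $j$ is ahead of some $i\in R$, then
$$x_j>\kappa_j-\frac{a_{i^*}}2\ge\kappa_i-\frac{a_i}2>x_i-a_i.$$
Hence $d_i<a_i$.

**Sample complexity.** For $R\ne\emptyset$, the algorithm makes at most $O(|R|\ln(1/\delta))+2\sum_{i\in R}t_i$ queries. Since $a_i<1$ and $\delta_i\le\delta\le1/4$ on $R$, this is at most a constant times the cost of the plan.

#### A.3.2 Lower bound

Fix a ranker with finite sample complexity $T$. Vectors indexed by a subset of $[n]$ are extended by zeros.

**Lemma 8.** Let $S$ and $B$ partition $[n]$, with $\|\mathbf 1_S\|\le2\|\mathbf 1_B\|$. There is $a\in(0,1]^S$ with $\|a\|\le40\epsilon$, and there are numbers $v_j\in(0,\delta]$ for the items $j\in S$ with $a_j<1$, such that
$$\sum_{j\in S:\,a_j<1}v_j\le2\delta,\qquad\sum_{j\in S:\,a_j<1}a_j^{-2}\ln\frac1{v_j}\le\frac{20}3T.$$

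*Proof.* Assume $S\ne\emptyset$, and let $\alpha=4\epsilon/\|\mathbf 1_B\|$. Then $\alpha\|\mathbf 1_S\|\le8\epsilon$. If $\alpha\ge1$, take $a=\mathbf 1_S$. Otherwise, consider the instances of Appendix A.1 with $a\in[\alpha,1]^S$.

**Choosing the gaps.** We first check that each $u_j$ is continuous in $a$. The probability of a given output is a sum over finite transcripts, and each term is a nonnegative continuous function of $\theta$. So this probability is lower semicontinuous in $\theta$. There are finitely many outputs and their probabilities sum to $1$, so each is continuous.

Define a map from $[\alpha,1]^S$ to itself by replacing each $a_j$ with $a_j+\frac12-u_j(a)$, clipped to $[\alpha,1]$. By Brouwer's theorem, it has a fixed point $a$. At this point,
$$a_j<1\ \Longrightarrow\ u_j\ge\tfrac12,\qquad\qquad a_j>\alpha\ \Longrightarrow\ u_j\le\tfrac12. \tag{6}$$

**Bounding the cost.** Let $\mathcal C$ be the event $\|d\|<\epsilon$. It has probability at least $1-\delta$ conditionally on any scores. On $\mathcal F$ we have $\|d\|\ge\frac\alpha4\|\mathbf 1_B\|=\epsilon$, so $\mathcal F$ and $\mathcal C$ are disjoint. By Lemma 7, $v_j\le\delta\le1/4$ and $\sum_jv_j\le2\delta$. Lemma 7, (4) and (6) then give the claimed bound on the cost. In particular, $v_j>0$ whenever $a_j<1$.

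**Bounding the norm.** Suppose $a_j>\alpha$. Given that $j$ is high, (6) shows that $\mathcal C\setminus\mathcal E_j$ has probability at least $\frac34-\frac12=\frac14$. On this event no low item is promoted, so $j$ is not promoted either, and $d_j\ge a_j/4$. Thus $\mathbf E[d_j\mathbb I\{\mathcal C\}]\ge a_j/32$. It follows that
$$a\le\alpha\mathbf 1_S+32\,\mathbf E[d\,\mathbb I\{\mathcal C\}].$$
By monotonicity and convexity of the norm, $\|a\|\le8\epsilon+32\,\mathbf E[\|d\|\,\mathbb I\{\mathcal C\}]\le40\epsilon$. ∎

To finish the proof, start with $S_1=\emptyset$ and $S_2=[n]\setminus\{r\}$, and move the items to $S_1$ one at a time. The difference $\|\mathbf 1_{S_1}\|-\|\mathbf 1_{S_2}\|$ goes from negative to positive in steps of size at most $2\|e_r\|$. At some stage its absolute value is at most $\|e_r\|$. At that stage,
$$\|\mathbf 1_{S_1}\|\le\|\mathbf 1_{S_2}\|+\|e_r\|\le2\|\mathbf 1_{S_2\cup\{r\}}\|,$$
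and the same holds with $S_1$ and $S_2$ exchanged.

Apply Lemma 8 to $S_1$ and to $S_2$. Add the two tolerance vectors, and set $\delta_j=v_j^2$. The sum has norm at most $80\epsilon$, and $\sum_j\delta_j\le4\delta^2\le\delta$. This is an $(80\epsilon,\delta)$-plan of cost at most $\frac{80}3T\le27T$, which proves Theorem 4. ∎

### A.4 The Closed Formula

Here we prove Theorem 5(a). By Theorem 4, it suffices to show that $\Psi(\epsilon,\delta)\le2H/\epsilon^2$ and $\Psi(80\epsilon,\delta)=\Omega(H/\epsilon^2)$.

#### A.4.1 Upper bound

Let $\lambda_h=\ln(hn_h/\delta)$ and $\mu_h=(c_h\lambda_h/H)^s$, so that $\sum_h\mu_h=1$. For $i\in G_h\setminus\{r\}$, set
$$a_i=\min\Big\{1,\frac{\epsilon\mu_h^{1/q}}{m_h}\Big\},\qquad\delta_i=\frac\delta{2h^2n_h}.$$
This is an $(\epsilon,\delta)$-plan, and $\ln(1/\delta_i)\le2\lambda_h$. Since $c_h\lambda_h=H\mu_h^{1+2/q}$, its cost is at most $2\epsilon^{-2}\sum_hc_h\lambda_h\mu_h^{-2/q}=2H/\epsilon^2$.

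#### A.4.2 Lower bound

Take any $(80\epsilon,\delta)$-plan, and let $y_h=w_h^{1/q}\|a_{G_h}\|_p$. Then $\|y\|_q\le80\epsilon$.

The set $G_h\setminus\{r\}$ has at least $n_h/2$ items, so its average tolerance is at most $2y_h/m_h$. By Markov's inequality, it has a subset $J_h$ of at least $n_h/4$ items with $a_i\le4y_h/m_h$. The assumption on $\epsilon$ makes this bound smaller than $1$, so $J_h\subseteq R$.

Let $\beta_h=\sum_{i\in J_h}\delta_i\le1/4$. By Jensen's inequality and $|J_h|^2\ge n_h/4\ge n_h\beta_h$,
$$\sum_{i\in J_h}\ln\frac1{\delta_i}\ge|J_h|\ln\frac{|J_h|}{\beta_h}\ge\frac{n_h}8\ln\frac{n_h}{\beta_h}.$$
So the cost is at least $\frac1{128}\sum_hz_h/y_h^2$, where $z_h=c_h\ln(n_h/\beta_h)$. Since $2s/(1-s)=q$, Hölder's inequality gives
$$\sum_hz_h^s\le\Big(\sum_h\frac{z_h}{y_h^2}\Big)^s\Big(\sum_hy_h^q\Big)^{1-s}.$$
The cost is therefore at least $(\sum_hz_h^s)^{1/s}/(128\,(80\epsilon)^2)$.

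The $k$-th largest of the numbers $\beta_h$ is at most $\delta/k$, and the $c_h$ are non-increasing. By the rearrangement inequality,
$$\sum_hz_h^s\ge\sum_h\big(c_h\ln(1/\beta_h)\big)^s\ge\sum_h\big(c_h\ln(h/\delta)\big)^s.$$
Also $\sum_hz_h^s\ge\sum_h(c_h\ln n_h)^s$. Adding the two bounds and using the subadditivity of $t\mapsto t^s$ gives $2\sum_hz_h^s\ge H^s$. As $1/s\le3$, we get $(\sum_hz_h^s)^{1/s}\ge H/8$. This proves Theorem 5(a). ∎

### A.5 The Leading Constant

Here we prove Theorem 5(b). In this subsection, define
$$V=\frac1{\epsilon^2}\Big(\sum_h(c_h\ln n_h)^s\Big)^{1/s},\qquad\mu_h=\Big(\frac{c_h\ln n_h}{\epsilon^2V}\Big)^s,\qquad a_h=\frac{\epsilon\mu_h^{1/q}}{m_h}.$$
Then $a_h\to0$, and
$$\sum_h\mu_h=1,\qquad(m_ha_h)^q=\mu_h\epsilon^q,\qquad\frac{n_h\ln n_h}{a_h^2}=\mu_hV. \tag{7}$$

#### A.5.1 Upper bound

**Lemma 9.** Fix $p<\infty$ and $\eta\in(0,1/10]$, and let $k\to\infty$ and $a\to0$. Suppose a pivot is given such that a set $G$ of $k$ items satisfies $x_i\le1+\eta$. With at most $(4+O(\eta))\,k\ln k/a^2$ queries, one can compute $\kappa\in\mathbb R^G$ such that, with probability $1-o(1)$ uniformly in the scores,
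$$\kappa\le x_G\qquad\text{and}\qquad\|x_G-\kappa\|_p<(1+37\eta)\,a\,k^{1/p}.$$

*Proof.* Write $L=\ln k/a^2$.

**Step 1: pilot estimates.** Let $\tilde x_i=\mathrm{EST}(i,\lceil\eta L\rceil,1+\eta)$. By (3), $\Pr[|\tilde x_i-x_i|>\eta]=o(1/k)$ and $\mathbf E|\tilde x_i-x_i|=O((\eta L)^{-1/2})=o(a)$. A union bound and Markov's inequality show that, with probability $1-o(1)$,
$$\max_{i\in G}|\tilde x_i-x_i|\le\eta,\qquad\sum_{i\in G}|\tilde x_i-x_i|\le\eta^3ka. \tag{8}$$
Condition on pilot estimates that satisfy (8).

**Step 2: final estimates.** Using fresh queries, we construct estimates $\hat x_i$ such that, for all $t>0$,
$$\Pr\big[|\hat x_i-x_i|>(1+12\eta)t+9\eta a\big]\le2\exp\Big(-\frac{Lt^2}{1+t/3}\Big). \tag{9}$$

If $\tilde x_i\le1/2$, then $x_i\le0.6$, and we take $\hat x_i=\mathrm{EST}(i,\lceil4L\rceil,0.6)$. Since $1.6^4<8$, (3) implies (9).

Split $(1/2,1+\eta]$ into at most $1/\eta$ intervals of length at most $\eta$. Put the remaining items into buckets according to the interval that contains $\tilde x_i$. Buckets with fewer than $\eta^2k$ items contain at most $\eta k$ items in total. For these items take $\hat x_i=\mathrm{EST}(i,\lceil41L\rceil,2)$. Again (3) implies (9).

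Now let $Q$ be a bucket with at least $\eta^2k$ items. Let $I$ be the closure of its interval, extended by $\eta$ on both sides. Then $I\subset[0.4,\infty)$ has length at most $3\eta$, and it contains $x_j$ and $\tilde x_j$ for all $j\in Q$. For $z\in I$, define
$$f(z)=\frac1{|Q|}\sum_{j\in Q}\frac{z-x_j}{z+x_j},\qquad\tilde f(z)=\frac1{|Q|}\sum_{j\in Q}\frac{z-\tilde x_j}{z+\tilde x_j}.$$
For $y\in I$, the derivative of $\frac{z-y}{z+y}$ in $y$ has absolute value $\frac{2z}{(z+y)^2}\le\frac1{2y}\le2$. So (8) gives $|f-\tilde f|\le2\eta a$ on $I$. Also $z\le(1+6\eta)\tilde x_j$ and $\tilde x_j\le1+\eta$, and hence
$$\tilde f'(z)=\frac1{|Q|}\sum_{j\in Q}\frac{2\tilde x_j}{(z+\tilde x_j)^2}\ge\frac1{2(1+3\eta)^3}\ge\frac1{2(1+12\eta)}.$$

Draw $|Q|\lceil4L\rceil$ independent uniform pairs from $Q\times Q$, and query those whose entries are distinct. Let $N=2\lceil4L\rceil$, and let $N\hat f_i$ be the number of wins minus the number of losses of item $i$. This is a sum of independent $\{0,\pm1\}$ variables, with total mean $Nf(x_i)$ and total variance at most $N$. By Bernstein's inequality,
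$$\Pr\big[|\hat f_i-f(x_i)|\ge t/2\big]\le2\exp\Big(-\frac{Nt^2}{8(1+t/3)}\Big).$$
Choose $\hat x_i\in I$ so that $\tilde f(\hat x_i)$ is the projection of $\hat f_i$ onto the interval $\tilde f(I)$. That interval contains $\tilde f(x_i)$, so
$$|\hat x_i-x_i|\le2(1+12\eta)\,|\hat f_i-\tilde f(x_i)|\le2(1+12\eta)\big(|\hat f_i-f(x_i)|+2\eta a\big).$$
Since $N\ge8L$, this proves (9).

**Step 3: confidence bounds.** Apply (9) with $t=(1+\eta)a$ and take a union bound. With probability $1-o(1)$, all errors $|\hat x_i-x_i|$ are at most $(1+24\eta)a$. Next apply (9) with $t=\eta a$ and use Markov's inequality. With probability $1-o(1)$, all but $o(k)$ of the errors are at most $12\eta a$.

Set $\kappa_i=\hat x_i-(1+24\eta)a$. On these two events, $\kappa\le x_G$. Because $p$ is fixed and finite,
$$\|x_G-\kappa\|_p\le(1+24\eta)ak^{1/p}+\|\hat x-x_G\|_p\le(1+36\eta+o(1))\,ak^{1/p}.$$
The number of queries is at most $k\lceil\eta L\rceil+k\lceil4L\rceil+\eta k\lceil41L\rceil$. ∎

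Fix $\eta<\min\{1/10,\delta/2\}$. With probability $\delta-2\eta$, the algorithm returns an arbitrary ranking at once. Otherwise it runs $\mathrm{PIVOT}([n],\eta,\eta)$, which takes $o(V)$ queries by (7). It then applies Lemma 9 to each group $G_h$ with $a=a_h/(1+37\eta)$, and ranks all items in non-increasing order of $\kappa$.

Suppose all these steps succeed. If $j$ is ahead of $i$, then $x_j\ge\kappa_j\ge\kappa_i$, so $d_i\le x_i-\kappa_i$. By Lemma 9 and (7),
$$\|d\|^q<\sum_h(m_ha_h)^q=\epsilon^q.$$
The failure probability is at most $\delta-\eta+o(1)$, which is eventually below $\delta$. By (7), the expected number of queries is at most $(4(1-\delta)+O(\eta))V$. Letting $\eta\to0$ gives the upper bound.

#### A.5.2 Lower bound

**Class of instances.** Fix a ranker and an integer $K\ge2$. The *levels* of $G_h$ are the numbers $1-ka_h/K$ for $k=0,1,\dots,K^2$. They all tend to $1$. Give each item an independent uniform level of its group as its score. For $j\in G_h$, let $M_j$ be the smallest score among the items of $G_h$ ranked ahead of $j$, with $M_j=\infty$ if there are none. Then $M_j\ge\theta_j-d_j$.

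**Describing the event.** For $j\in G_h$ and levels $z>z'$ of $G_h$, let
$$t=\Big\lfloor\frac{8(1-1/K)\ln n_h}{(z-z')^2}\Big\rfloor,\qquad\mathcal W_j(z,z')=\{M_j>z',\ N_j\le t\}.$$
Among the items of $G_h$ with score $z'$, only the first in the ranking can have $M_j>z'$. Therefore,
$$\sum_{j\in G_h}\Pr[\mathcal W_j(z,z')\mid\theta_j=z']\le K^2+1. \tag{10}$$

**Changing the measure.** Fix all scores except $\theta_j$. Then $\mathcal W_j(z,z')$ is determined by the run. Let $\Lambda$ be the log-likelihood ratio of $\theta_j=z$ against $\theta_j=z'$, computed from the first $\min\{N_j,t\}$ queries that involve $j$. On $\mathcal W_j(z,z')$, it equals the log-likelihood ratio of the whole run.

Apply Lemma 6 with $\Delta=\ln(z/z')=(1+o(1))(z-z')$. Under $\theta_j=z$, the conditional means of the increments of $\Lambda$ sum to at most $t\Delta^2/8\le(1-1/K+o(1))\ln n_h$. The remaining martingale has variance at most $t\Delta^2=O(\ln n_h)$. By Chebyshev's inequality, $\Lambda$ exceeds $(1-\frac1{2K})\ln n_h$ with probability $O(K^2/\ln n_h)$. This bound is uniform in $j$, the other scores and the ranker. Hence
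$$\Pr[\mathcal W_j(z,z')\mid\theta_j=z]\le n_h^{1-1/(2K)}\Pr[\mathcal W_j(z,z')\mid\theta_j=z']+o(1).$$
By (10), the average of the left side over $j\in G_h$ is $o(1)$.

Call $j$ *exceptional* if its score is among the lowest $2K$ levels of its group, or if $\mathcal W_j(\theta_j,z')$ occurs for some level $z'<\theta_j$. Let $\xi_h$ be the fraction of exceptional items in $G_h$. The number of levels is fixed, so
$$\mathbf E[\xi_h]\le2/K+o(1). \tag{11}$$

**Counting queries.** For $j\in G_h$, let $y_j=d_j/a_h$. We claim that
$$N_j\ge\frac{8(1-1/K)\ln n_h}{a_h^2}\Big(3-2y_j-\frac2K-3\,\mathbb I\{j\text{ exceptional}\}\Big). \tag{12}$$
If $j$ is exceptional or $y_j\ge3/2$, the right side is negative.

Otherwise let $k=\lfloor Ky_j\rfloor+1\le2K$. Then $z'=\theta_j-ka_h/K$ is a level, and $M_j\ge\theta_j-d_j>z'$. Since $\mathcal W_j(\theta_j,z')$ does not occur,
$$N_j\ge\frac{8(1-1/K)\ln n_h}{a_h^2\,(y_j+1/K)^2}.$$
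The inequality $y^{-2}\ge3-2y$, valid for $y>0$, now gives (12).

Let $\bar y_h$ be the average of $y_j$ over $G_h$. We have $\|d_{G_h}\|_p\ge n_h^{1/p}a_h\bar y_h$. So on the event $\|d\|<\epsilon$, Jensen's inequality and (7) give
$$\sum_h\mu_h\bar y_h\le\Big(\sum_h\mu_h\bar y_h^{\,q}\Big)^{1/q}\le\frac{\|d\|}\epsilon<1.$$
Sum (12) over all items and use (7). On the same event,
$$2\tau\ge8\Big(1-\frac1K\Big)V\Big(1-\frac2K-3\sum_h\mu_h\xi_h\Big).$$
This event has probability at least $1-\delta$. With (11), we obtain
$$\mathbf E[\tau]\ge4\Big(1-\frac1K\Big)\Big(1-\delta-\frac8K-o(1)\Big)V.$$
The sample complexity is at least this average over instances. Letting $K\to\infty$ proves Theorem 5(b). ∎

Finally, apply Theorem 5 to one group of weight $1$, with both exponents equal to $\rho$. Then $m_1=n^{1/\rho}$ and $c_1=n^{1+2/\rho}$. By (2), this proves parts (a) and (b) of Theorem 2. ∎
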